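# Tight Horizon Exponents for Trust-Region Guidance of Gaussian Residual Policies with Sparse Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations are a common remedy for sparse rewards in reinforcement learning (RL), but it is rarely known how many episodes a given way of using them saves. The LOGO algorithm of Rengarajan et al. (2022) follows each policy improvement step with a guidance step toward a behavior policy. This step is analyzed with a maximum-KL trust region and implemented with an average-KL one. We show that the substitution can remove the benefit of guidance. We consider $H$-step tasks with one binary reward, unit-variance Gaussian policies that add one learned offset per step to a known behavior policy, and gradient estimates without a critic. Suppose that the success probability is log-concave in the actions' offsets, that the behavior policy succeeds with constant probability, and that the goal is to match the best correction of bounded $\ell_1$ norm to constant accuracy. With the maximum KL, a fixed improvement radius $\delta$ and guidance radius $c\,\delta\log H$, the worst-case number of episodes under the best tuning is $H^{(1-c)/4+o(1)}$ for $0<c<1$. For $c\ge1$ it is $\Theta(\log H)$, which is optimal among all learners. With the average KL, the best reward-driven schedule needs $\Theta(\sqrt H)$ episodes, the same as fine-tuning without guidance. Without log-concavity, we construct a task on which the first version needs $O(H^2\log H)$ episodes and the second needs $e^{\Omega(H)}$.

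## 1 Introduction

Many control problems reward only the completion of a task, and an RL agent that starts from scratch may never see this reward. Often a behavior policy is at hand that completes the task now and then. It may be sound over most of the trajectory and wrong in a few places, for instance near an obstacle that its sensors do not register. The learner must find those places from one bit of feedback per episode, without spoiling the rest of the trajectory.

Learning Online with Guidance Offline (LOGO; Rengarajan et al., 2022) alternates two steps. The first is a trust region policy optimization (TRPO) step of radius $\delta$ (Schulman et al., 2015). The second moves the policy as close to the behavior policy as a trust region of radius $\delta_k$ permits. LOGO's guarantee bounds the change in return over one iteration with exact expectations, and does not count episodes. Moreover, the analysis constrains the KL divergence of the second step at every state, while the implementation constrains only its average. How many episodes can guidance save over cloning the behavior policy and fine-tuning it? Does the answer depend on the constraint, and on the schedule of $\delta_k$?

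In this work, we answer these questions for unit-variance Gaussian policies that add one offset per time step to a known behavior policy, trained without a critic from a terminal binary reward. We start from the observation that maximum-KL guidance is *soft-thresholding*: it erases small changes and keeps large ones. Average-KL guidance multiplies all changes by the same factor, so it cannot separate a correction from the gradient noise that accompanies it.

We establish four results. The first three concern log-concave tasks with a constant initial success probability, a correction of bounded $\ell_1$ norm, and constant accuracy. (i) Maximum-KL guidance learns the correction in $O(\log H)$ episodes, and no learner does better. (ii) When $\delta$ is held fixed, this requires a guidance radius of about $\delta\log H$. We find the exact exponent of $H$ for every smaller multiple of this radius. (iii) Under any reward-driven schedule, average-KL guidance does not improve the $\Theta(\sqrt H)$ cost of unguided fine-tuning. (iv) Without log-concavity, the gap between the two versions can be exponential in $H$. The table collects (i)–(iii).

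| Guidance step | Worst-case episodes, best tuning |
|---|---|
| None (fine-tuning the behavior policy) | $\Theta(\sqrt H)$ |
| Average KL, reward-driven schedule | $\Theta(\sqrt H)$ |
| Maximum KL, $\delta_k=c\,\delta\log H$, $0<c<1$ | $H^{(1-c)/4+o(1)}$ |
| Maximum KL, $\delta_k=c\,\delta\log H$, $c\ge 1$ | $\Theta(\log H)$ |

### 1.1 Related Work

**Learning from Demonstration:** Besides LOGO, demonstrations have been used to initialize and regularize policy gradients (Rajeswaran et al., 2018; Kang et al., 2018), and controllers have been improved by learned residuals (Silver et al., 2018). Agrawal et al. (2026) show that a reverse-KL step toward a better teacher can lower the reward, and Liu et al. (2026) study the statistical limits of reverse-KL distillation. Our question is the cost of surpassing a teacher that has already been copied exactly.

**Trust Region Methods:** Schulman et al. (2015) introduced the average KL as a heuristic substitute for the maximum KL. Lazić et al. (2021) show that a KL constraint can prevent convergence under noisy advantage estimates. We know of no earlier separation between the two constraints in episode complexity. The link between averaging successful episodes and the policy gradient is classical (Dayan & Hinton, 1997; see also Russo, 2026).

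**Sparsity and Rotation Invariance:** Iterative soft-thresholding is a standard method (Daubechies et al., 2004; Beck & Teboulle, 2009). Purpose-built zeroth-order algorithms attain logarithmic or no dependence on the dimension for sparse problems (Wang et al., 2018; Liu & Yang, 2021; de Vazelhes et al., 2022), and Yue et al. (2023) obtain sublinear dependence from conditions on the Hessian. What is new here is that LOGO's own guidance step attains the logarithmic rate from binary rewards, together with the tight exponents $1/2$ and $(1-c)/4$. Theorems 3 and 4 use the symmetrization idea behind lower bounds for rotation-invariant supervised learners (Ng, 2004; Warmuth et al., 2024). Lemma 4 adapts the second moment method of sparse signal detection (Ingster, 1997; Donoho & Jin, 2004).

## 2 Preliminaries and Problem Setting

### 2.1 Preliminaries

An episode lasts exactly $H$ steps, the state $s_t$ includes the time $t$, and actions are real numbers. A single reward $Y\in\{0,1\}$ arrives at the end. The visitation distribution $d^\pi$ is the average of the $H$ state distributions under $\pi$. We write $D^{\pi}_{\rm KL}$ for the KL divergence between two policies averaged over $d^\pi$, and $D^{\max}_{\rm KL}$ for its maximum over states.

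**Definitions and Notations:** The norm $\|\cdot\|$ is Euclidean, $e_j$ is the $j$th basis vector, and logarithms are natural. The soft-thresholding map $S_\tau$ sends each coordinate $x$ to $\operatorname{sign}(x)(|x|-\tau)_+$. It is nonexpansive. The map $\Pi_\tau(x)=x-S_\tau(x)$ clips each coordinate to $[-\tau,\tau]$.

### 2.2 Problem Setting

The behavior policy is $\pi_{\rm b}(s,\cdot)=N(b(s),1)$, where $b$ is known and may depend on only a censored version of the state. The learner uses the residual policies
$$\pi_\theta(s_t,\cdot)=N(b(s_t)+\theta_t,\,1),\qquad \theta\in\mathbb R^H .$$
Under $\pi_\theta$, the residuals $z_t=a_t-b(s_t)$ form the vector $z=\theta+\xi$ with $\xi\sim N(0,I)$. Let $r(z)\in[0,1]$ be the probability of success when the residuals $z$ are applied. The return is $J(\theta)=\mathbb E\,r(\theta+\xi)$, and
$$D^{\pi}_{\rm KL}(\pi_\theta,\pi_{\theta'})=\frac{\|\theta-\theta'\|^2}{2H}\quad\text{for every }\pi,\qquad D^{\max}_{\rm KL}(\pi_\theta,\pi_{\theta'})=\frac{\|\theta-\theta'\|_\infty^2}{2}.\tag{1}$$
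Learning starts at $\theta_0=0$, that is, after perfect cloning. In place of the advantage condition of Rengarajan et al. (2022), we use the following.

**Assumption 1.** The function $r$ is log-concave, and $J(0)\ge p>0$.

By Prékopa's theorem, $r$ is log-concave when the dynamics and $b$ are affine, the disturbances have a log-concave law, and success means that the trajectory lies in a convex set.

**Remark 1.** Discounting is not the source of our bounds. Any $r$ can be placed in a discounted MDP that visits the $H$ coordinates cyclically from a uniformly random start, and then enters a state where all policies agree. This only multiplies the average KL in (1) by $1-\gamma^H$ and the return by $\gamma^{H-1}$.

## 3 Algorithm and Performance Guarantee

### 3.1 Algorithm

**Step 1: Policy Improvement:** In iteration $k$, run $\pi_{\theta_k}$ until $m_k\ge1$ episodes have succeeded, and form the REINFORCE estimate $\hat g_k=\sum_iY^i\xi^i$ over the batch. By (1), the Fisher matrix is $I/H$. The improvement step in equation (10) of Rengarajan et al. (2022) is therefore
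$$\theta_{k+1/2}=\theta_k+\sqrt{2\delta H}\;\hat g_k/\|\hat g_k\|.\tag{2}$$

**Step 2: Policy Guidance:** Minimize $D^{\pi_\theta}_{\rm KL}(\pi_\theta,\pi_{\rm b})$ over a trust region of radius $\delta_k$ around $\pi_{\theta_{k+1/2}}$. We call the algorithm *Max-LOGO* if this region is defined by $D^{\max}_{\rm KL}$, as in their equation (2). We call it *Avg-LOGO* if it is defined by the average KL.

**Proposition 1.** *The guidance steps are*
$$\text{Max-LOGO:}\quad\theta_{k+1}=S_{\sqrt{2\delta_k}}(\theta_{k+1/2}),\qquad\quad \text{Avg-LOGO:}\quad\theta_{k+1}=\Big(1-\frac{\sqrt{2\delta_kH}}{\|\theta_{k+1/2}\|}\Big)_{\!+}\theta_{k+1/2}.$$

Indeed, by (1), these are the points nearest to the origin in a cube and in a ball centered at $\theta_{k+1/2}$. The linearized guidance update in their equation (10) is the second formula without the positive part.

### 3.2 Performance Guarantee

Our upper bound covers both guided and unguided learning.

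**Theorem 1.** *Let $p,\epsilon\in(0,1]$ and $R\ge1$. There is a number $C\ge3$, bounded by a polynomial in $R$, $1/p$ and $1/\epsilon$, with the following property. Choose one of two settings:*

*(i) guided: any $L\ge C$, with $\eta=\min\{1,(e^L/H)^{1/4}\}$ and $m=\lceil16R^2L/\epsilon^2\rceil$;*

*(ii) unguided: $L=0$, with $\eta=1$ and $m=\lceil C\sqrt H\,\rceil$.*

*Run Max-LOGO for $K=\lceil 2R^2/(\epsilon\eta)\rceil$ iterations with $m_k=m$, $\delta=\eta^2/(2m)$ and $\delta_k=L\delta$. If Assumption 1 holds and $H\ge Cm$, then with probability at least $0.9$ the run uses at most $40Km/p$ episodes and*
$$J(\theta_K)\ \ge\ (1-\epsilon)\sup_{\|u\|_1\le R}J(u).$$

In setting (i), the number of episodes is
$$O\Big(\frac{R^4L}{p\,\epsilon^3}\max\big\{1,(He^{-L})^{1/4}\big\}\Big).$$
For fixed $p,\epsilon,R$ and $L=c\log H$, this is $O(H^{(1-c)/4}\log H)$ if $0<c<1$, and $O(\log H)$ if $c\ge1$. In setting (ii), the algorithm is TRPO started at $\pi_{\rm b}$, and it uses $O(\sqrt H)$ episodes. We have not optimized $C$, and these rates describe large $H$.

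**Remark 2.** The gradient estimates are dominated by noise, and the iterates need not stay close to the noiseless ones. The proof instead shows that $\theta_k\approx x_k+w_k$, where $x_k$ is a noiseless proximal gradient iterate and $w_k$ has independent coordinates. A bounded reward can barely detect such a perturbation as long as $\mathbb E\|w_k\|^2\ll\sqrt H$. Guidance keeps $w_k$ below this level.

The following task shows that these exponents cannot be improved. In the *swerve task*, the state is the list of past actions, $b=0$, and
$$r(z)=\mathbf 1\{z_1\ge1,\ \ \|z\|^2\le H+10\sqrt H\}.$$
The agent must swerve at one step while respecting an energy budget. The success set is convex.

**Lemma 1.** *For $H\ge100$, the swerve task has $1/8\le J(0)\le1/6$ and $J(4e_1)\ge0.95$. Moreover, $J(\theta)\ge1/2$ implies $\theta_1\ge1$ and $\|\theta\|^2\le20\sqrt H$, where $\theta_1$ is the first coordinate of $\theta$.*

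Thus, for large $H$, Theorem 1 with $p=1/8$, $R=4$ and $\epsilon=1/20$ raises the return on this task from at most $1/6$ to at least $0.9$.

**Theorem 2.** *Fix $c\in(0,1)$ and $0<\alpha<(1-c)/4$. Run Max-LOGO on the swerve task with any $\delta>0$ that is the same in all iterations, and choose $m_k\ge1$ and $\delta_k$ by any rule based on the past. As $H\to\infty$, the following holds with probability $1-o(1)$, uniformly over these choices. Every iterate $\theta_{k+1}$ that is computed within the first $H^\alpha$ episodes and has $\delta_k\le c\,\delta\log H$ satisfies $J(\theta_{k+1})<1/2$.*

**Remark 3.** Rengarajan et al. (2022) keep $\delta$ fixed and shrink $\delta_k$ so that the learner can move beyond the behavior policy. Here a constant guidance radius already allows this. Shrinking it below $c\,\delta\log H$ forfeits the logarithmic rate, however large the earlier radii were.

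## 4 Lower Bounds for the Practical Algorithm

We now bound Avg-LOGO under all reward-driven schedules at once. In the tasks considered here, the state is the list of past actions and $b=0$. Hence an arbitrary *learner* is a randomized procedure that adaptively plays $z^1,z^2,\ldots\in\mathbb R^H$, observes their rewards, and may stop and return a vector $\hat\theta$.

A learner is *rotation equivariant* if the following holds for every task $r$ and every orthogonal matrix $U$. Its run on the task $r\circ U^{-1}$ has the same law as its run on $r$ with $U$ applied to all the $z^i$ and to $\hat\theta$.

Avg-LOGO is rotation equivariant, with either the exact or the linearized guidance step. This is because $\theta_0=0$, the noise is isotropic, and both steps commute with $U$. It remains so if $\delta$, $\delta_k$, the batch sizes and a scalar baseline are arbitrary functions of the observed rewards. In particular, the return-based decay rule of Rengarajan et al. (2022) is covered, as is unguided TRPO.

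**Theorem 3.** *Let $H\ge100$. Say that a learner succeeds if it uses at most $n$ episodes and returns $\hat\theta$ with $J(\hat\theta)\ge1/2$.*

*(i) On the swerve task, a rotation equivariant learner succeeds with probability at most $2^ne^{-\sqrt H/40}$.*

*(ii) For every learner there is a step $j$ such that, on the swerve task with $z_1$ replaced by $z_j$, it succeeds with probability at most $20\cdot2^n/\sqrt H$.*

Part (i) matches Theorem 1(ii), which is Avg-LOGO with $\delta_k=0$. So, in the worst case over this class, the best schedule of average-KL guidance gains at most a constant factor over no guidance. Part (ii) shows that the logarithmic rate of Max-LOGO is optimal.

### 4.1 Extension to Non-Convex Tasks

Without log-concavity, the two versions are not even polynomially related. Let
$$u=\frac{(0,1,\ldots,1)}{\sqrt{H-1}},\qquad v=\frac{e_1+u}{\sqrt2},\qquad h(y)=\frac14+\frac1{2\pi}\arctan\frac y{\sqrt H},$$
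and let $G$ be the ball of radius $2\sqrt H$ around $z^\star=4\sqrt H\,e_1$. In the *hint task*, $r(z)=1$ on $G$, and $r(z)=h(\langle v,z\rangle)<1/2$ elsewhere. The largest coordinate of the hint $v$ points to the goal, while its many small coordinates mislead.

**Theorem 4.** *On the hint task, as $H\to\infty$:*

*(i) Max-LOGO with $\delta=\delta_k=0.01$ and $m_k=\lceil H^2\log H\rceil$ reaches $J(\theta_{23})=1-o(1)$ within $O(H^2\log H)$ episodes, with probability $1-o(1)$.*

*(ii) For every rotation equivariant learner, the $n$th episode is rewarded with probability at most $1/2+ne^{-(H-1)/4}$.*

*(iii) Avg-LOGO as in Proposition 1, given the exact gradient $\nabla J(\theta_k)$ in place of $\hat g_k$, has $\sup_kJ(\theta_k)\le1/2+o(1)$, uniformly over all sequences of radii.*

**Remark 4.** Theorem 3 concerns returned policies of unit variance. Its first part does not cover state-dependent critics, which can break the rotational symmetry. Theorem 4(ii) places no restriction on the variance, and Theorem 4(iii) shows that on the hint task even exact gradients do not help.

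## 5 Conclusion

We determined how the cost of correcting a behavior policy with LOGO grows with the horizon, for Gaussian residual policies on log-concave tasks without a critic. The maximum-KL guidance step is optimal once its radius reaches $\delta\log H$. Its average-KL substitute has the same worst-case order as plain fine-tuning, and can be exponentially slower than the maximum-KL step on non-convex tasks. In this policy class the exact step costs one pass over the coordinates, so the substitution is unnecessary. State-dependent corrections and guidance through a learned discriminator remain open.

## A Useful Technical Results

We use the following published facts.

**(F1)** (Prékopa, 1973.) Marginals, and hence convolutions, of log-concave functions are log-concave.

**(F2)** (Talagrand, 1996.) A law $\nu$ on $\mathbb R^H$ admits a coupling of $\xi\sim\nu$ and $\omega\sim N(0,I)$ with $\mathbb E\|\xi-\omega\|^2\le2D_{\rm KL}(\nu,N(0,I))$.

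**(F3)** (Ledoux, 2001.) An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $t$ with probability at most $e^{-t^2/(2\ell^2)}$.

**(F4)** (Beck & Teboulle, 2009, Lemma 2.3.) Let $F$ be convex with a 1-Lipschitz gradient, let $\eta\le1$, and put $\Phi=F+\lambda\|\cdot\|_1$. If $x'=S_{\eta\lambda}(x-\eta\nabla F(x))$, then for all $u$,
$$\Phi(x')-\Phi(u)\le(\|x-u\|^2-\|x'-u\|^2)/(2\eta).$$

**(F5)** (Ball, 1997, Lemma 2.2.) A uniformly random unit vector $u\in\mathbb R^d$ satisfies $\mathbb P(u_1\ge t)\le e^{-dt^2/2}$ for $t\ge 0$.

**(F6)** (Laurent & Massart, 2000.) For $\xi\sim N(0,I_H)$ and $t>0$, we have $\mathbb P(\|\xi\|^2\le H-t)\le e^{-t^2/(4H)}$ and $\mathbb P(\|\xi\|^2\ge H+2\sqrt{Ht}+2t)\le e^{-t}$.

Suppose $J(0)>0$, so that $J>0$ everywhere. Let $\nu_\theta$ be the law of the noise $\xi$ conditioned on success under $\pi_\theta$. Put $F=-\log J\ge0$ and $\mu=\nabla J/J=-\nabla F$.

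**Lemma 2.** *The function $J$ is 1-Lipschitz, and $\nu_\theta$ has mean $\mu(\theta)$. There is a coupling of $\xi\sim\nu_\theta$ and $\omega\sim N(0,I)$ with $\mathbb E\|\xi-\omega\|^2\le2F(\theta)$. Hence $\|\mu\|^2\le2F$. If $r$ is log-concave, then $0\preceq\nabla^2F\preceq I$.*

*Proof.* Differentiating the Gaussian density gives $\nabla J(\theta)=\mathbb E[r(\theta+\xi)\xi]$, which proves the first two claims. The density of $\nu_\theta$ relative to $N(0,I)$ is $r(\theta+\cdot)/J(\theta)\le e^{F(\theta)}$, so (F2) gives the coupling. Differentiating again gives $\nabla^2F=I-\operatorname{Cov}(\nu_\theta)\preceq I$. Convexity of $F$ follows from (F1). ∎

## B Proof of the Results in Section 3

### B.1 Proof of Theorem 1

Write $\sigma=\sqrt{2\delta}=\eta/\sqrt m$ and $\tau=\sqrt{2\delta_k}=\sigma\sqrt L$, and abbreviate $S=S_\tau$ and $\Pi=\Pi_\tau$. We first prove four lemmas. The first splits an improvement step into a gradient step, Gaussian noise, and a small error.

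**Lemma 3.** *Let $m\le H$. Conditionally on the past, and after enlarging the probability space,*
$$\theta_{k+1/2}=\theta_k+\eta\mu(\theta_k)+\sigma\omega_k+\Delta_k,$$
*where $\omega_k\sim N(0,I)$ and $\mathbb E\|\Delta_k\|\le4\eta\,(1+F(\theta_k))\big(m^{-1/2}+(m/H)^{1/2}\big)$.*

*Proof.* Write $F$ and $\mu$ for their values at $\theta_k$. The noises $\xi^1,\ldots,\xi^m$ of the successful episodes are independent with law $\nu_{\theta_k}$. Couple each with a Gaussian $\omega^i$ as in Lemma 2, independently over $i$, and put $\omega_k=m^{-1/2}\sum_i\omega^i$. Then
$$Z:=m^{-1/2}\sum_i\xi^i=\omega_k+\sqrt m\,\mu+\rho,\qquad\mathbb E\|\rho\|^2\le2F,$$
because $\rho$ is a normalized sum of the independent centered vectors $\xi^i-\omega^i-\mu$.

The step (2) equals $\sigma\sqrt H\,Z/\|Z\|$, which lies at distance $\sigma\big|\|Z\|-\sqrt H\big|$ from $\sigma Z$. With $a=\sqrt m\,\mu$, this gives
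$$\|\Delta_k\|\le2\sigma\|\rho\|+\sigma\big|\|\omega_k+a\|-\sqrt H\big|.$$
Moreover,
$$\mathbb E\big|\|\omega_k+a\|-\sqrt H\big|\le\frac{\mathbb E\big|\|\omega_k+a\|^2-H\big|}{\sqrt H}\le\sqrt2+\frac{2\|a\|+\|a\|^2}{\sqrt H}.$$
Since $\|a\|^2\le2Fm$ and $m\le H$, we get $\mathbb E\|\Delta_k\|\le\sigma(4\sqrt{2F}+\sqrt2+2Fm/\sqrt H)$. The claim follows from $\sqrt{2F}\le F+1/2$. ∎

The next lemma shows that a perturbation with independent coordinates is nearly invisible to any bounded reward.

**Lemma 4.** *Let $w\in\mathbb R^H$ have i.i.d. symmetric coordinates, and let $w'$ be an independent copy. Suppose that $\chi:=H\big(\mathbb E\cosh(2w_1w_1')-1\big)\le1$. Then for every $x$,*
$$\mathbb E|J(x+w)-J(x)|\le3\chi^{1/8},\qquad\mathbb E\|\nabla J(x+w)-\nabla J(x)\|\le3\chi^{1/8}.$$

*Proof.* Put $X=\langle w,w'\rangle$. Then $\mathbb Ee^X\ge1$ and $\mathbb Ee^{2X}=(1+\chi/H)^H\le e^\chi$. Hence $\kappa^2:=\mathbb E(e^X-1)^2\le e^\chi-1\le2\chi$.

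Let $\Lambda_w(\xi)=e^{\langle w,\xi\rangle-\|w\|^2/2}$. Then $\Lambda_w\Lambda_{w'}=e^X\Lambda_{w+w'}$, and
$$J(x+w)=\mathbb E_\xi[r(x+\xi)\Lambda_w],\qquad\nabla J(x+w)=\mathbb E_\xi[r(x+\xi)(\xi-w)\Lambda_w].$$

Take any measurable $f(w)\in[-1,1]$ with bounded support, and set $\Psi(\xi)=\mathbb E_w[f(w)(\Lambda_w(\xi)-1)]$. Since $0\le r\le1$,
$$\mathbb E\big[f(w)(J(x+w)-J(x))\big]\le(\mathbb E\Psi^2)^{1/2},\qquad\mathbb E\Psi^2=\mathbb E[f(w)f(w')(e^X-1)]\le\kappa.$$
Taking the supremum over $f$ proves the first bound.

For the second, take a vector-valued $f=f(w)$ with $\|f\|\le1$ and bounded support, and write $f'=f(w')$. Set $\Psi(\xi)=\mathbb E_w\langle f,(\xi-w)\Lambda_w(\xi)-\xi\rangle$. Multiplying the Gaussian density by $\Lambda_y$ shifts its mean to $y$. Expanding the square therefore gives
$$\mathbb E\Psi^2=\mathbb E\big[(e^X-1)\langle f,f'\rangle+e^X\langle f,w'\rangle\langle f',w\rangle\big]\le\kappa+\mathbb E\big[e^X\langle f,w'\rangle^2\big]\le\kappa+(1+\kappa)(3\,\mathbb Ew_1^4)^{1/2}.$$
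The first inequality uses $2|st|\le s^2+t^2$ and the symmetry between $w$ and $w'$. The second uses Cauchy–Schwarz and the independence of $f$ and $w'$.

Since $\cosh(2t)-1\ge\frac23t^4$, we have $(\mathbb Ew_1^4)^2\le\frac32\chi$. Thus $\mathbb E\Psi^2\le9\chi^{1/4}$, and the supremum over $f$ gives the second bound. ∎

The vectors $\omega_k$ of Lemma 3 are i.i.d. standard Gaussian. Define the noise process
$$w_0=0,\qquad\tilde w_k=w_k+\sigma\omega_k,\qquad w_{k+1}=S(\tilde w_k).$$
The coordinates of $w_k$ are i.i.d. and symmetric. Put $V=K\sigma^2$. Let $s^2=2\sigma^2e^{-L/2}$ if $L\ge3$, and $s^2=V$ if $L=0$.

**Lemma 5.** *For $k\le K$, each coordinate of $w_k$ has variance at most $s^2$. If $V\le1/3$, the quantity $\chi$ of Lemma 4 for $w_k$ is at most $4Hs^4$.*

*Proof.* Fix one coordinate and omit its index. We claim that for all $\ell\ge1$,
$$\mathbb Ew_k^{2\ell}\le(2\ell-1)!!\,s^2V^{\ell-1}.\tag{3}$$
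If $L=0$, then $w_k\sim N(0,k\sigma^2)$, and (3) holds.

Let $L\ge3$. We have $(w_{k+1})_+\le((w_k)_++\sigma\omega_k-\tau)_+$. Unrolling this recursion as in Lindley (1952) gives
$$(w_k)_+\le\max_{1\le j\le k}\Big(\sum_{i=k-j}^{k-1}(\sigma\omega_i-\tau)\Big)_+.$$
The $j$th sum has the law of $\sigma\sqrt j\,(N-\sqrt{jL})$, with $N$ standard normal. The normal density satisfies $\varphi(t+y)\le e^{-t^2/2}\varphi(y)$ for $t,y\ge0$. Hence $\mathbb E(N-t)_+^{2\ell}\le\frac12e^{-t^2/2}(2\ell-1)!!$. By symmetry,
$$\mathbb Ew_k^{2\ell}\le(2\ell-1)!!\sum_{j\le K}(j\sigma^2)^\ell e^{-jL/2}\le(2\ell-1)!!\,V^{\ell-1}\sigma^2\sum_{j\ge1}je^{-jL/2}.$$
The last sum is at most $2e^{-L/2}$, which proves (3).

Finally, $((2\ell-1)!!)^2/(2\ell)!\le1/2$, so
$$\frac\chi H=\sum_{\ell\ge1}\frac{4^\ell(\mathbb Ew_k^{2\ell})^2}{(2\ell)!}\le\frac{2s^4}{1-4V^2}\le4s^4.\qquad∎$$

**Lemma 6.** *For $\tau>0$ and real $a,a'$, we have $|S(a+a')-S(a)-S(a')|\le6\,|\Pi(a)|\,|a'|/\tau$.*

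*Proof.* The left side equals $|\Pi(a+a')-\Pi(a)-\Pi(a')|$. This is at most each of $3\tau$, $2|a|$ and $2|a'|$, so it is at most $3\min\{|\Pi(a)|,|\Pi(a')|\}$. It vanishes if $|a|,|a'|\le\tau/2$. Otherwise the larger of $|\Pi(a)|$ and $|\Pi(a')|$ is at least $\tau/2$, so the smaller is at most $2|\Pi(a)||\Pi(a')|/\tau$. ∎

*Proof of Theorem 1.* Put
$$T=K\eta\in[2R^2/\epsilon,\,3R^2/\epsilon],\qquad B=2+\log(1/p),\qquad\beta=\epsilon p/(8T).$$
In both settings $m\ge C$ and $H\ge Cm$. Each time we take $C$ large below, a polynomial in $T$, $B$, $1/p$ and $1/\beta$ suffices.

*The noiseless iterates.* By Lemma 2, the map $M(x)=x+\eta\mu(x)$ is nonexpansive. Define
$$x_0=0,\qquad\tilde x_k=M(x_k),\qquad x_{k+1}=S(\tilde x_k).$$
Apply (F4) with $\lambda=\tau/\eta=\sqrt{L/m}\le\epsilon/(4R)$. Taking $u=x_k$ shows that $\Phi(x_k)$ is nonincreasing, so $J(x_k)\ge p$. Summing (F4) over $k$ then gives, for $\|u\|_1\le R$,
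$$F(x_K)\le F(u)+\lambda R+R^2/(2T)\le F(u)+\epsilon/2.\tag{4}$$
Nonexpansiveness gives $\|x_{k+1}-x_k\|\le\|x_1-x_0\|\le\eta\|\mu(0)\|$. Since $\Pi(\tilde x_k)=\eta\mu(x_k)-(x_{k+1}-x_k)$, Lemma 2 yields
$$\|\Pi(\tilde x_k)\|\le2\eta\sqrt{2B}.\tag{5}$$

*The effect of the noise process.* We have $V=T\eta/m\le T/C\le 1/3$ for large $C$. Lemma 5 gives $\chi\le16H\eta^4e^{-L}/m^2\le16/C^2$ in setting (i), and $\chi\le4HT^2/m^2$ in setting (ii). In both cases $\chi\le4T^2/C^2\le1$. Let
$$\psi_k=|J(x_k+w_k)-J(x_k)|+\|\mu(x_k+w_k)-\mu(x_k)\|,\qquad t=12(4T^2/C^2)^{1/8}.$$
By Lemma 4 and Markov's inequality, with probability at least $1/2$ both $J$ and $\nabla J$ change by at most $t$ between $x_k$ and $x_k+w_k$. For large $C$ we have $t\le p/2$. On that event, the identity
$$\mu(x+w)-\mu(x)=\frac{\nabla J(x+w)-\nabla J(x)-\mu(x)\,(J(x+w)-J(x))}{J(x+w)}$$
and the bound $1+\|\mu(x_k)\|\le B$ give $\psi_k\le3tB/p$. So for large $C$, the median of $\psi_k$ is at most $\beta/2$.

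Now $\psi_k$ is a 2-Lipschitz function of $w_k$, and $w_k$ is a $\sqrt V$-Lipschitz function of $(\omega_0,\ldots,\omega_{k-1})$. By (F3), $e^{-y}\le1/y$, and $\psi_0=0$,
$$\mathbb P\Big(\max_{k\le K}\psi_k>\beta\Big)\le Ke^{-\beta^2/(32V)}\le\frac{32KV}{\beta^2}\le\frac{32T^2}{C\beta^2}.\tag{6}$$

*The two remaining errors.* Put $\Gamma_k=\|S(\tilde x_k+\tilde w_k)-S(\tilde x_k)-S(\tilde w_k)\|$. In setting (ii), $\Gamma_k=0$. In setting (i), each coordinate of $\tilde w_k$ has variance at most $2\sigma^2$ by Lemma 5. Lemma 6 and (5) then give $\mathbb E\Gamma_k\le24\eta\sqrt{B/L}$. Define
$$A_1=\sum_{k<K}\|\Delta_k\|\,\mathbf 1\{J(\theta_k)\ge p/2\},\qquad A_2=\sum_{k<K}\Gamma_k.$$
Lemma 3 gives $\mathbb EA_1\le8TB/\sqrt C$, and we have $\mathbb EA_2\le24T\sqrt{B/C}$. Together with (6), this shows that for large $C$ the event
$$\mathcal E=\{A_1\le\beta,\ A_2\le\beta,\ \max_{k\le K}\psi_k\le\beta\}$$
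has probability at least $0.95$.

*Tracking.* Let $d_k=\|\theta_k-x_k-w_k\|$, so that $d_0=0$. We have
$$\theta_{k+1}=S(M(\theta_k)+\sigma\omega_k+\Delta_k),$$
$$M(x_k+w_k)+\sigma\omega_k=\tilde x_k+\tilde w_k+\eta\big(\mu(x_k+w_k)-\mu(x_k)\big).$$
Since $S$ and $M$ are nonexpansive,
$$d_{k+1}\le d_k+\|\Delta_k\|+\eta\psi_k+\Gamma_k.$$
Work on $\mathcal E$, and suppose that $J(\theta_i)\ge p/2$ for all $i<k$. Then $d_k\le(T+2)\beta$. As $J$ is 1-Lipschitz,
$$J(\theta_k)\ge J(x_k)-(T+3)\beta\ge J(x_k)-\epsilon p/2\ge(1-\epsilon/2)J(x_k)\ge p/2.$$
By induction, this holds for all $k\le K$. With (4), we get $J(\theta_K)\ge(1-\epsilon/2)e^{-\epsilon/2}J(u)\ge(1-\epsilon)J(u)$.

*Episodes.* Given the past, iteration $k$ uses $m/J(\theta_k)$ episodes in expectation. So the iterations with $J(\theta_k)\ge p/2$ use at most $2Km/p$ episodes in expectation, and at most $40Km/p$ with probability at least $0.95$. On $\mathcal E$, these are all the iterations. ∎

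### B.2 Proof of Lemma 1

The variable $\|\theta+\xi\|^2$ has mean $H+\|\theta\|^2$ and variance $2H+4\|\theta\|^2$. By Chebyshev's inequality, the energy budget is violated with probability at most $0.02$ at $\theta=0$. At $\theta=4e_1$, this probability is at most $(2H+64)/(10\sqrt H-16)^2\le0.04$. A standard normal $N$ has $\mathbb P(N\ge1)\in[0.158,0.159]$ and $\mathbb P(N<-3)<0.002$. The bounds on $J(0)$ and $J(4e_1)$ follow.

If the first coordinate of $\theta$ is below $1$, then $J(\theta)\le\mathbb P(z_1\ge1)<1/2$. If $y=\|\theta\|^2>20\sqrt H$, meeting the budget requires a deviation of at least $y/2$ from the mean. Its probability is at most $8H/y^2+16/y\le0.1$. ∎

### B.3 Proof of Theorem 2

The idea is that small steps cannot move the first coordinate far enough, while large steps leave too much noise in the others.

Choose $c<c_1<c_2<1$ with $\alpha<(1-c_2)/4$, and choose $\kappa<1$ with $\kappa\sqrt{c_1}>\sqrt c$. Put $\sigma=\sqrt{2\delta}$ and $n=\lfloor H^\alpha\rfloor$. Let $\xi^1,\ldots,\xi^n$ be the noises of the first $n$ episodes. For each nonempty $I\subseteq\{1,\ldots,n\}$, let $\omega_I=|I|^{-1/2}\sum_{i\in I}\xi^i$, which is standard Gaussian. By (F6) and a union bound, with probability $1-2^ne^{-\Omega(H)}$,
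$$\kappa\le\sqrt H/\|\omega_I\|\le2\quad\text{for all }I.$$
Assume that this holds. Every improvement step completed within $n$ episodes equals $\sigma\sqrt H\,\omega_I/\|\omega_I\|$, where $I$ is the set of successes in its batch. These sets are disjoint.

*Case $\sigma\le H^{-\alpha}/\log H$.* Guidance never increases the magnitude of a coordinate. So the first coordinate of every such iterate is at most $2\sigma\sum_{i\le n}|\xi^i_1|$. This bound has mean at most $2/\log H$, so it is below $1$ with probability $1-o(1)$. Lemma 1 gives the claim.

*Case $\sigma>H^{-\alpha}/\log H$.* Let $\vartheta^i$ be the parameter used in episode $i$. It is independent of $\xi^i,\ldots,\xi^n$. For a nonempty $I\subseteq\{i,\ldots,n\}$, call a coordinate $t$ *large* if
$$\operatorname{sign}(\vartheta^i_t)\,(\omega_I)_t\ge\sqrt{c_1\log H},$$
with the convention $\operatorname{sign}(0)=1$. For fixed $(i,I)$ and large $H$, the number of large coordinates is binomial with mean at least $2H^{1-c_2/2}$. By Chernoff's bound, it is at least $H^{1-c_2/2}$ except with probability $\exp(-H^{1-c_2/2}/4)$. There are at most $n2^n$ pairs $(i,I)$, and $\alpha<1/2<1-c_2/2$. So with probability $1-o(1)$, this count holds for all pairs.

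Now consider an iteration whose batch starts at episode $i$, has success set $I$, and has $\delta_k\le c\,\delta\log H$. Each large coordinate of $\theta_{k+1/2}$ has magnitude at least $\sigma\kappa\sqrt{c_1\log H}$, and guidance removes at most $\sigma\sqrt{c\log H}$. For large $H$, the remainder is at least $\sigma$. Hence
$$\|\theta_{k+1}\|^2\ge H^{1-c_2/2-2\alpha}/\log^2H>20\sqrt H$$
for large $H$, because $2\alpha<(1-c_2)/2$. Lemma 1 completes the proof. ∎

## C Proof of the Results in Section 4

### C.1 Proof of Theorem 3

Condition on the learner's internal randomness. Its behavior is then a binary decision tree indexed by the rewards. So the vectors that it can return within $n$ episodes form a list of size at most $2^n$, and this list does not depend on the task.

For a unit vector $u$, let $r_u(z)=\mathbf 1\{\langle u,z\rangle\ge1,\ \|z\|^2\le H+10\sqrt H\}$. By Lemma 1 and rotation, a vector $\theta$ has return at least $1/2$ on $r_u$ only if
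$$\langle u,\theta\rangle\ge1\quad\text{and}\quad\|\theta\|^2\le20\sqrt H.\tag{7}$$

(i) Draw $u$ uniformly from the sphere. For fixed $\theta$, (7) implies $\langle u,\theta/\|\theta\|\rangle\ge(20\sqrt H)^{-1/2}$. By (F5), this has probability at most $e^{-\sqrt H/40}$. A union bound over the list shows that the success probability, averaged over $u$, is at most $2^ne^{-\sqrt H/40}$. For an equivariant learner it is the same for every $u$, including $u=e_1$.

(ii) Draw $u$ uniformly from $\{e_1,\ldots,e_H\}$. A fixed $\theta$ satisfies (7) for at most $20\sqrt H$ of these vectors. So the average success probability is at most $20\cdot2^n/\sqrt H$. ∎

### C.2 Proof of Theorem 4

We first show that the gradient points along the hint in the region $\mathcal O=\{\theta:\|\theta-z^\star\|\ge1.75\sqrt H\}$. Let $\theta\in\mathcal O$ and $y=\theta-z^\star$. If $\|\xi\|^2>H-0.01\|y\|^2$ and $2\langle y,\xi\rangle>-0.01\|y\|^2$, then $\|y+\xi\|^2>H+0.98\|y\|^2>4H$. By (F6) and the Gaussian tail bound,
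$$\mathbb P(\theta+\xi\in G)\le2e^{-a\|y\|^2},\qquad a=10^{-5}.\tag{8}$$
Write $r=h+(1-h)\mathbf 1_G$, where $h$ is evaluated at $\langle v,z\rangle$. The first term contributes $q(\theta)v$ to $\nabla J(\theta)$. By Jensen's inequality and $\|\theta\|\le3.3\|y\|$,
$$q(\theta)=\mathbb E\,h'(\langle v,\theta+\xi\rangle)\ge\frac{\sqrt H}{2\pi(H+1+\|\theta\|^2)}\ge\frac{\sqrt H}{24\pi\|y\|^2}.$$
By Cauchy–Schwarz and (8), the second term contributes a vector of norm at most $\sqrt2\,e^{-a\|y\|^2/2}$. Since $\|y\|^2\ge3H$, we conclude that
$$\nabla J(\theta)=q(\theta)\,(v+o(1))\quad\text{uniformly on }\mathcal O.\tag{9}$$

(i) We prove by induction on $k\le23$ that, with probability $1-o(1)$,
$$\theta_k=0.1k\sqrt H\,e_1+o(\sqrt H).$$
Suppose this holds for some $k\le22$. Then $\theta_k\in\mathcal O$ and $J(\theta_k)\ge1/5$ for large $H$. By (9), $\mu(\theta_k)$ has direction $v+o(1)$ and norm $\Omega(H^{-1/2})$.

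The law $\nu_{\theta_k}$ has density at most $5$ relative to $N(0,I)$. So the average of the $m_k$ successful noises differs from $\mu(\theta_k)$ by at most $\sqrt{5H/m_k}=o(H^{-1/2})$ in root mean square. Hence, with probability $1-o(1)$, the improvement step is
$$\sqrt{0.02H}\,(v+o(1))=0.1\sqrt H\,(e_1+u)+o(\sqrt H).$$
The threshold is $\tau=\sqrt{0.02}$, and every coordinate of $0.1\sqrt H\,u$ is at most $\tau$. Thus $S_\tau$ maps $0.1(k+1)\sqrt H\,e_1+0.1\sqrt H\,u$ to $(0.1(k+1)\sqrt H-\tau)e_1$. Nonexpansiveness of $S_\tau$ completes the induction step.

At $k=23$, we have $\|\theta_{23}+\xi-z^\star\|^2/H\to1.7^2+1<4$ in probability, so $J(\theta_{23})\to1$. Since $J(\theta_k)\ge1/5$, each of the 23 batches uses at most $10m_k$ episodes with probability $1-o(1)$.

(ii) Let $v'=(e_1-u)/\sqrt2$, which is orthogonal to $v$. Then $z^\star=2\sqrt{2H}\,(v+v')$. Draw $U$ uniformly from the orthogonal matrices that fix $v$. The task $r\circ U^{-1}$ has the same hint, and its goal is $UG$.

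If $z\in UG$, the projection of $z$ onto $v^\perp$ lies within $2\sqrt H$ of $2\sqrt{2H}\,Uv'$. It therefore makes an angle of at most $45^\circ$ with $Uv'$. As $Uv'$ is uniform on the unit sphere of $v^\perp$, (F5) gives $\mathbb P(z\in UG)\le e^{-(H-1)/4}$ for every fixed $z$.

Couple the run on $r\circ U^{-1}$ with the run on the task $z\mapsto h(\langle v,z\rangle)$, which is independent of $U$. The two runs agree until a point of $UG$ is played. This happens within $n$ episodes with probability at most $ne^{-(H-1)/4}$. In the second run, each episode is rewarded with probability at most $1/2$. This proves the bound on average over $U$, and equivariance gives it for $U=I$.

(iii) Let $\mathcal K$ be the convex cone consisting of $0$ and all vectors within $15^\circ$ of $v$. Its nonzero elements make an angle of at least $30^\circ$ with $e_1$. So its distance from $z^\star$ is at least $2\sqrt H$, and $\mathcal K\subset\mathcal O$. By (9), for large $H$ every exact improvement step taken from a point of $\mathcal K$ adds an element of $\mathcal K$. The guidance step multiplies by a number in $[0,1]$. Hence all iterates stay in $\mathcal K$, and (8) gives $J(\theta_k)\le1/2+2e^{-4aH}$ for every $k$. ∎
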